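# Dimension-Free Computation of Levitin-Polyak Approximate Solutions of Nonmonotone Affine Vector Quasivariational Inequalities with Functional Constraints

Claude

*Autonomous unpublished manuscript*

We study vector quasivariational inequalities on the unit ball of a Hilbert space with $m$ affine criteria, $l$ moving convex quadratic constraints with Lipschitz right-hand sides, and Lipschitz functional constraints. We assume a uniform Slater condition and a Walras-type condition on the functional constraints, but no monotonicity or compactness. A deterministic method finds a Levitin-Polyak $\epsilon$-solution from $O(\epsilon^{-c(l+m)})$ function values and products with the operators and their adjoints. Here $c$ is an absolute constant, and the bound does not depend on the dimension. The exponent must grow linearly with $l+m$, and without adjoints $\exp(c'/\sqrt\epsilon)$ products may be needed. For this class, the Furi-Vignoli condition characterizes generalized Levitin-Polyak well-posedness without any solvability assumption.

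## 1. Introduction

Games in which the players restrict one another's strategies lead to quasivariational inequalities, as Bensoussan [1] showed for linear-quadratic differential games. Their operators need not be monotone, and this is a basic obstacle to computation. The available methods include a contraction scheme for strongly monotone problems [2], penalty and augmented Lagrangian methods that rely on solving variational subproblems [3, 4], and an interior point method that needs nonsingularity conditions [5]. Monotone linear-quadratic games were recently treated in [6]. Algebraic algorithms for a fixed number of quadratic functions [7] need no monotonicity, but their cost grows with the dimension. For general Lipschitz data the cost is exponential in the dimension [8], and in infinite dimensions even approximate solutions may fail to exist [9].

We consider the problem studied by Zhang, Jiang, and Huang [10]. Let $X_1$ be a closed subset of a normed space $X$, let $Y$ be ordered by a closed convex cone $C$ with nonempty interior, and let $K$ be a closed subset of a metric space $Z$. Given $F:X_1\to L(X,Y)$, $g:X_1\to Z$, and $S:X_1\to 2^{X_1}$, the problem is

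$$
\text{find } \bar x\in S(\bar x) \text{ with } g(\bar x)\in K \text{ and } \langle F(\bar x),y-\bar x\rangle\notin-\operatorname{int}C,\quad \forall y\in S(\bar x). \tag{VQVI}
$$

Its solution set is denoted by $\bar X$.

Well-posedness in the sense of Levitin and Polyak [11] (LP in short) asks that almost feasible approximate solutions cluster at solutions. In [10], this property of (VQVI) is characterized by a condition of Furi-Vignoli type [12], under the hypothesis that $\bar X$ is nonempty and compact. Such criteria describe what happens once an approximating sequence is available. They leave open whether one exists, how to produce it, and at what cost.

In this paper, we answer these questions for the class in Assumption 1 below. The space is a Hilbert space, $X_1$ is its unit ball, and the $m$ criteria are arbitrary continuous affine maps. The set $S(x)$ is given by $l$ convex quadratic inequalities with Lipschitz right-hand sides and a uniform Slater margin. The map $g$ is Lipschitz and satisfies a Walras-type condition, which holds in particular for $g=0$. We prove the following.

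1. An LP $\epsilon$-solution can be computed with $O(\epsilon^{-c(l+m)})$ oracle calls, whatever the dimension (Theorem 4.1). It is selected from a finite set that depends only on the linear data. We know of no earlier dimension-free bound for this nonmonotone class, even for bilinear two-person nonzero-sum games on balls.
2. For these problems, the Furi-Vignoli condition implies solvability and is equivalent to well-posedness (Theorem 4.2).
3. The exponent is optimal up to a constant factor for $l+m\ge6$ (Theorem 5.1).
4. The method multiplies by adjoints. A deterministic method that only evaluates $F$, such as the projection or extragradient method, needs $\exp(c'/\sqrt\epsilon)$ evaluations on some well-posed problems (Theorem 5.2).

The proof reduces (VQVI) to a family of linear equations with finitely many parameters. The reduction uses the penalty of [3] and chooses the weights of the criteria in the manner of Negishi [13]. Passing to a finite-dimensional vector bundle and applying a degree is classical for Fredholm families [14, 15]. Our families need not be Fredholm, and no Fredholm property could be verified by finitely many products. Instead, we try to build the bundle by Landweber iteration [16]. Each failure yields a new approximate cokernel vector, and these vectors are used to keep solutions away from the parameters where the construction failed.

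Section 2 contains the definitions and the reduction. The main construction is given in Section 3 and applied to (VQVI) in Section 4. Section 5 contains the lower bounds.

## 2. Definitions and Preliminaries

From now on, $X$ is a real Hilbert space and $X_1=B$ is its closed unit ball. We take $Y=Z=\mathbb R^m$, $C=\mathbb R^m_+$, $K=-C$, and $e=(1,\dots,1)$, with the maximum norm on $Z$. We write $d_A$ for the distance to a set $A$ and $P_A$ for the Hilbert projection onto a closed convex set $A$.

The components of $F(x)$ are identified with vectors $F_i(x)\in X$. For $\lambda$ in the unit simplex $\Delta\subset\mathbb R^m$, put

$$
F_\lambda=\sum_{i=1}^m\lambda_iF_i,\qquad f_\lambda(x)=\sup_{y\in S(x)}\langle F_\lambda(x),x-y\rangle. \tag{2.1}
$$

**Definition 2.1** (see [10]). The set $\Omega(\epsilon)$ of *LP $\epsilon$-solutions* consists of all $x\in B$ such that

$$
x\in S(x),\qquad d_K(g(x))\le\epsilon,\qquad \langle F(x),y-x\rangle+\epsilon e\notin-\operatorname{int}C,\quad\forall y\in S(x). \tag{2.2}
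$$

A sequence $\{x_n\}$ is a *generalized type I LP approximating solution sequence* if $x_n\in\Omega(\epsilon_n)$ for some $\epsilon_n\to0$. (VQVI) is *generalized type I LP well posed* if $\bar X\neq\emptyset$ and each such sequence has a subsequence converging to a point of $\bar X$.

The last condition in (2.2) holds whenever $f_\lambda(x)\le\epsilon$ for some $\lambda\in\Delta$.

**Assumption 1.** The data have the form

$$
\begin{aligned}
F_i(x)&=A_ix+a_i,\qquad i=1,\dots,m,\\
S(x)&=\{y\in B: c_j(x,y)\le0,\ j=1,\dots,l\},\\
c_j(x,y)&=\tfrac12\langle Q_jy,y\rangle+\langle D_jx+q_j,y\rangle-\gamma_j(x),
\end{aligned} \tag{2.3}
$$

where $A_i,Q_j,D_j$ are bounded linear operators and each $Q_j$ is self-adjoint and positive semidefinite. Moreover, the following hold for a constant $\Lambda\ge1$.

(i) The norms of $A_i,a_i,Q_j,D_j,q_j$ are at most $\Lambda$. The functions $\gamma_j$ and $g_i$ are $\Lambda$-Lipschitz and bounded in absolute value by $\Lambda$ on $B$.

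(ii) For each $x\in B$, there is $y\in B$ with $c_j(x,y)\le-1/\Lambda$ for all $j$.

(iii) $\langle\lambda,g(x)\rangle\le\Lambda f_\lambda(x)$ whenever $x\in S(x)$ and $\lambda\in\Delta$.

**Example 2.2.** (i) Consider a game on a product of Hilbert spaces. Suppose that each player has a continuous quadratic cost and finitely many continuous quadratic constraints, all convex in that player's own variable. The constraints may involve the other players. Suppose that they confine the joint strategy to $B$ and satisfy Assumption 1(ii). Take $m=1$ and $g=0$, and let $F$ collect the players' partial gradients. Then Assumption 1 holds for large $\Lambda$. By convexity, each point of $\Omega(\epsilon)$ is a feasible profile at which no player can gain more than $\epsilon$ by deviating.

(ii) Suppose that a reference point $y_0$ belongs to every $S(x)$, and let $g_i(x)=\langle F_i(x),x-y_0\rangle$. Then Assumption 1(iii) holds. The constraint $g(x)\in K$ says that $y_0$ improves on $x$ in none of the linearized criteria.

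**Definition 2.3.** A *method* is given $l,m,\Lambda,\epsilon$ and the vectors $a_i,q_j$. An *oracle call* at $v\in X$ returns $A_iv$, $A_i^*v$, $Q_jv$, $D_jv$, $D_j^*v$ for all $i,j$. If $v\in B$, it also returns the values $\gamma_j(v)$ and $g(v)$.

Besides oracle calls, our method uses only *elementary operations*: linear combinations, inner products, real arithmetic and comparisons, and singular value decompositions of real matrices. These are taken to be exact.

We now reduce (VQVI) to a fixed point problem. For $0<\epsilon\le1$, set $\tau=\epsilon/(102\Lambda^5)$ and $\sigma=10\Lambda^2\tau$, so that $\sigma\le1/(2\Lambda)$. For $x\in B$, define

$$
\begin{aligned}
\lambda(x)&=P_\Delta\big(g(x)/\tau\big),\qquad \nu_j(x)=\tau^{-1}\max\{0,c_j(x,x)+\sigma\},\\
H(x)&=F_{\lambda(x)}(x)+\sum_{j=1}^l\nu_j(x)\big((Q_j+D_j)x+q_j\big),\\
T(x)&=P_B(x-H(x))=\frac{x-H(x)}{\max\{1,\|x-H(x)\|\}}.
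\end{aligned} \tag{2.4}
$$

By Assumption 1(i), $0\le\nu_j\le4\Lambda/\tau$. There is also a constant $C_0\ge1$, depending only on $l,m,\Lambda$, such that

$$
2+\sup_B\|H\|\le C_0/\tau,\qquad 2+\operatorname{Lip}(T)\le C_0/\tau. \tag{2.5}
$$

**Lemma 2.4.** *Let Assumption 1 hold. If $x\in B$ and $\|x-T(x)\|\le\tau^2/C_0$, then $x\in\Omega(\epsilon)$.*

*Proof.* Write $\lambda=\lambda(x)$ and $\nu_j=\nu_j(x)$. For $y\in B$, the projection inequality gives
$$
\langle H(x),T(x)-y\rangle\le\langle x-T(x),T(x)-y\rangle\le2\|x-T(x)\|.
$$
Hence $\langle H(x),x-y\rangle\le\tau$ by (2.5).

The vector $(Q_j+D_j)x+q_j$ is the gradient at $x$ of the convex function $c_j(x,\cdot)$. Also, $\nu_jc_j(x,x)\ge-\sigma\nu_j$. Therefore,

$$
\langle F_\lambda(x),x-y\rangle-\sum_j\nu_j\big(\sigma+c_j(x,y)\big)\le\tau,\quad\forall y\in B. \tag{2.6}
$$

Take $y$ from Assumption 1(ii). Since $\|F_\lambda(x)\|\le2\Lambda$, we get $(2\Lambda)^{-1}\sum_j\nu_j\le\tau+4\Lambda\le5\Lambda$, that is, $\sum_j\nu_j\le10\Lambda^2$. Thus $c_j(x,x)+\sigma\le\tau\nu_j\le\sigma$, and so $x\in S(x)$.

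Next, take $y\in S(x)$ in (2.6). This gives
$$
f_\lambda(x)\le\tau+10\Lambda^2\sigma\le101\Lambda^4\tau\le\epsilon.
$$
Finally, the projection inequality for $\lambda$, tested at the $i$th vertex of $\Delta$, gives $g_i(x)\le\langle\lambda,g(x)\rangle+\tau$. By Assumption 1(iii), $g_i(x)\le102\Lambda^5\tau=\epsilon$. □

The next lemma uses Bang's choice of signs [17].

**Lemma 2.5.** *Let $U,U_1,\dots,U_p$ be finite-dimensional subspaces of $X$ with $\dim U_i<\dim U$. Then $U$ contains a unit vector whose distance from each $U_i$ is at least $1/p$.*

*Proof.* Choose unit vectors $w_i\in U\cap U_i^\perp$, and signs $s_i$ that maximize the norm of $u=\sum_is_iw_i$. From $\|u-2s_iw_i\|\le\|u\|$ we get $s_i\langle u,w_i\rangle\ge1$. Since $\|u\|\le p$, the vector $u/\|u\|$ has the required property. □

We also need the following standard consequence of the degree with coefficients in $\mathbb Z_2$ (see [18, Chapter VIII]).

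**Lemma 2.6.** *Let $E$ be a topological $d$-manifold without boundary, and let $\Phi:[0,s_1]\times E\to\mathbb R^d$ be continuous with compact zero set. Suppose that $\Phi(0,\cdot)$ has exactly one zero and is a local homeomorphism there. Then $\Phi(s_1,\cdot)$ has a zero.*

## 3. A Finite Test Set for Approximate Fixed Points

The map in (2.4) is a combination of finitely many affine maps with variable scalar coefficients. We show that approximate fixed points of such a map can be confined near a finite set without looking at the coefficients. In this section, implied constants depend only on $k$.

**Theorem 3.1.** *Let $M_1,\dots,M_k$ be bounded linear operators on $X$, let $b_1,\dots,b_k\in X$, and let $0<\epsilon\le1$. Let $R\ge2$ satisfy $1+\sum_j\|M_j\|\le R$ and $\sum_j\|b_j\|\le R$. With $O((R/\epsilon)^{15k+6})$ products by the $M_j$ and $M_j^*$, one can construct a set $\mathcal N\subset B$ of $O((R/\epsilon)^{9k+1})$ points with the following property. Whenever $\varphi:B\to[-1,1]^k$ is continuous and*

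$$
T(x)=\sum_{j=1}^k\varphi_j(x)(M_jx+b_j) \tag{3.1}
$$

*maps $B$ into $B$, there is $x\in B$ with $\|x-T(x)\|\le\epsilon$ and $d_{\mathcal N}(x)\le\epsilon$.*

The proof occupies the rest of this section. Put

$$
\begin{gathered}
\kappa=((k+1)!)^{-k}(k+1)^{-(k+1)/2},\qquad \eta=\frac{\kappa^2\epsilon}{12},\\
\delta=\frac{\epsilon\eta}{8R},\qquad h=\frac{\eta\delta^2}{128},\qquad \rho=\frac{4h}{\delta}.
\end{gathered} \tag{3.2}
$$

Then $\delta\le\epsilon/16$, $2h\le\rho<1/2$, and

$$
2h+2\delta R\le3\delta R=\tfrac38\epsilon\eta<\min\{\eta,\epsilon/4\}. \tag{3.3}
$$

For $t\in[-1,1]^k$, let
$$
L(t)=I-\sum_jt_jM_j,\qquad b(t)=\sum_jt_jb_j,\qquad V_0=\operatorname{span}\{b_1,\dots,b_k\}.
$$

Give the cube the Freudenthal triangulation with grid spacing $1/\lceil R/h\rceil$. It has $n_0=O((R/\epsilon)^{5k})$ vertices, one of which is $0$. Each vertex belongs to at most $(k+1)!$ simplices of dimension $k$. We have $\|L(t)\|\le R$, and $\|L(t)-L(t')\|\le h$ whenever $t,t'$ lie in a common simplex.

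Two vertices are *adjacent* if they lie in a common simplex. Let $\theta_\alpha$ be the barycentric coordinate function of the vertex $\alpha$. The *carrier* of $t$ is the set of vertices $\alpha$ with $\theta_\alpha(t)>0$.

Given a finite-dimensional subspace $V$, put $U_\alpha=(I-P_V)L(\alpha)$. We call a subspace $E$ *$r$-null at $\alpha$* if $\|U_\alpha x\|\le r\|x\|$ for all $x\in E$. A subspace that is $h$-null at one vertex is $2h$-null, and hence $\rho$-null, at every adjacent vertex.

**Lemma 3.2.** *Let $E$ be finite dimensional and $\rho$-null at $\alpha$. With $O((R/\epsilon)^6\dim E)$ products, one can find either*

(i) *a subspace of the same dimension that is $h$-null at $\alpha$, or*

(ii) *a unit vector $u\perp V$ with $\|L(\alpha)^*u\|\le\eta$.*

*Proof.* Write $U=U_\alpha$, and put
$$
n=\lfloor R^2/(4\rho^2)\rfloor,\qquad a=\sqrt n/R,\qquad W=(I-R^{-2}U^*U)^n.
$$
Then $n=O((R/\epsilon)^6)$ and $1/(4\rho)\le a\le1/(2\rho)$. For $0\le s\le1$, we have $1-(1-s^2)^n\le\sqrt n\,s$ and $s(1-s^2)^n\le1/\sqrt n$. Thus, by the spectral theorem,

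$$
\|x-Wx\|\le a\|Ux\|,\qquad\|U^*UWx\|\le a^{-1}\|Ux\|. \tag{3.4}
$$

For $x\in E$, the first inequality gives $\|Wx\|\ge\|x\|/2$. So $W(E)$ has the same dimension as $E$. A singular value decomposition decides whether $W(E)$ is $h$-null at $\alpha$.

If it is not, the decomposition provides $x\in E$ with $\|UWx\|>h\|Wx\|\ge h\|x\|/2$. The vector $u=UWx/\|UWx\|$ is orthogonal to $V$, so $L(\alpha)^*u=U^*u$. By (3.4),
$$
\|L(\alpha)^*u\|\le\frac{2\rho}{ah}\le\frac{8\rho^2}{h}=\eta.\qquad\square
$$

We call this operation a *repair at $\alpha$*, and we say that it *fails* in case (ii).

**Procedure 3.3.** Start with $V=V_0$ and no marked vertices, and carry out the steps below. Whenever a repair at a vertex $\alpha$ fails with vector $u$, mark $\alpha$, set $u_\alpha=u$, replace $V$ by $V+\mathbb Ru$, and return to Step 1.

*Step 1.* Let $G$ be the connected component of $0$ in the adjacency graph of the unmarked vertices. Choose a spanning tree of $G$ rooted at $0$, and set $E_0=V$. Working outward from the root, obtain $E_\beta$ by repairing at $\beta$ the subspace of its parent. Write $P_\beta=P_{E_\beta}$.

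*Step 2.* If $\|P_\alpha-P_\beta\|\le\delta$ for all adjacent $\alpha,\beta\in G$, stop.

*Step 3.* Otherwise, choose adjacent $\alpha,\beta\in G$ and a unit vector $v\in E_\beta$ with $\|v-P_\alpha v\|>\delta$. Repair $E_\alpha+\mathbb Rv$ at $\alpha$. Then repair the result at the parent of $\alpha$, and continue along the tree toward $0$.

**Lemma 3.4.** *Procedure 3.3 is well defined, never marks $0$, and stops after $O((R/\epsilon)^{15k+6})$ products. On termination, the following hold.*

(i) *The vectors $u_\alpha$ of the marked vertices are orthonormal, lie in $V\cap V_0^\perp$, and satisfy $\|L(\alpha)^*u_\alpha\|\le\eta$.*

(ii) *For $\alpha\in G$, the subspace $E_\alpha$ is $h$-null at $\alpha$ and $\dim E_\alpha=\dim V$. Moreover, $E_0=V$.*

(iii) *$\|P_\alpha-P_\beta\|\le\delta$ for adjacent $\alpha,\beta\in G$.*

(iv) *Every vertex outside $G$ that is adjacent to a vertex of $G$ is marked.*

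*Proof.* Since $U_0=I-P_V$, the subspace $V$ is $h$-null at $0$. Hence all repairs in Step 1 are legitimate.

The choice in Step 3 is possible because
$$
\|P_\alpha-P_\beta\|=\max\{\|(I-P_\alpha)P_\beta\|,\ \|(I-P_\beta)P_\alpha\|\}.
$$
The vector $v'=v-P_\alpha v$ is orthogonal to $E_\alpha$ and satisfies $\|U_\alpha v'\|\le3h\le(3h/\delta)\|v'\|$. Therefore $E_\alpha+\mathbb Rv$ is $\rho$-null at $\alpha$ and has dimension $\dim V+1$.

No subspace of this dimension is $\rho$-null at $0$, since it contains a nonzero vector orthogonal to $V$. Consequently, $\alpha\ne0$, and some repair in Step 3 fails before the root is reached.

Thus every pass but the last marks a new vertex different from $0$, and there are at most $n_0$ passes. Each pass makes at most $2n_0$ repairs, on subspaces of dimension at most $k+n_0$. This gives the bound on the number of products. Properties (i)–(iv) follow from the construction, since each new $u_\alpha$ is orthogonal to the current $V$. □

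We keep the final $V$, $G$, and $E_\alpha$. To obtain a small test set, we must also exclude parameters at which the reduced equation has a large approximate kernel. For $\alpha\in G$, let
$$
J_\alpha=P_VL(\alpha)|_{E_\alpha}:E_\alpha\longrightarrow V.
$$
Call $\alpha$ *crowded* if at least $2k+1$ singular values of $J_\alpha$, counted with multiplicity, are at most $\eta$. The vertex $0$ is not crowded, because $J_0$ is the identity.

We treat the crowded vertices one at a time. For a crowded $\alpha$, the corresponding left singular vectors span a subspace whose intersection with $V_0^\perp$ has dimension at least $k+1$. By Lemma 2.5, we can choose a unit vector $u_\alpha\in V\cap V_0^\perp$ with two properties:

- $\|J_\alpha^*u_\alpha\|\le\eta$;
- for each $k$-simplex containing $\alpha$, the distance from $u_\alpha$ to the span of the vectors $u_\beta$ already assigned to its vertices is at least $1/(k+1)!$.

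Set $u_\alpha=0$ at the vertices that are neither marked nor crowded, and define

$$
w(t)=\sum_\alpha\theta_\alpha(t)u_\alpha. \tag{3.5}
$$

The map $w$ is continuous, takes values in $V\cap V_0^\perp$, and satisfies $\|w(t)\|\le1$ and $w(0)=0$. We shall solve the perturbed equation

$$
P_VL(t)x=b(t)+\frac\epsilon4\,w(t). \tag{3.6}
$$

**Lemma 3.5.** *Let $t\in[-1,1]^k$ and $x\in B$. Suppose that each vertex $\beta$ in the carrier of $t$ is either marked, or is crowded and satisfies $\|x-P_\beta x\|\le2\delta$. Then (3.6) does not hold.*

*Proof.* The carrier contributes at most $k+1$ unit vectors $u_\beta$. In the order of their construction, each has distance at least $1/(k+1)!$ from the span of its predecessors. Consider the linear map having these vectors as columns. The product of its singular values is at least $((k+1)!)^{-k}$, and each of them is at most $\sqrt{k+1}$. The vector $(\theta_\beta(t))$ has Euclidean norm at least $(k+1)^{-1/2}$. It follows that $\|w(t)\|\ge\kappa$.

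If $\beta$ is marked, then $|\langle L(t)x,u_\beta\rangle|\le\eta+h$. If $\beta$ is crowded, then
$$
|\langle L(t)x,u_\beta\rangle|\le|\langle J_\beta P_\beta x,u_\beta\rangle|+h+2\delta R\le\eta+h+2\delta R.
$$
By (3.3), $\langle L(t)x,w(t)\rangle\le2\eta$. On the other hand, (3.6) would give
$$
\langle L(t)x,w(t)\rangle=\frac\epsilon4\|w(t)\|^2\ge\frac{\epsilon\kappa^2}4=3\eta,
$$
because $w(t)\in V$ and $w(t)\perp b(t)$. □

*Proof of Theorem 3.1.* We first define $\mathcal N$. Let $\alpha\in G$ be uncrowded, and let $\Sigma$ be a $k$-simplex containing $\alpha$. Let $K_\alpha$ be the span of the right singular vectors of $J_\alpha$ with singular values at most $\eta$. Let $J_\alpha^+$ be the pseudoinverse of $J_\alpha$ with these singular values discarded. Then $\dim K_\alpha\le2k$, $\|J_\alpha^+\|\le1/\eta$, and $J_\alpha^+J_\alpha=I-P_{K_\alpha}$ on $E_\alpha$. The subspace

$$
Z_{\alpha,\Sigma}=K_\alpha+J_\alpha^+\big(V_0+\operatorname{span}\{u_\beta:\beta\text{ is a vertex of }\Sigma\}\big) \tag{3.7}
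$$

has dimension at most $4k+1$. Choose in its unit ball an $(\epsilon/2)$-net with $O(\epsilon^{-4k-1})$ points, and let $\mathcal N$ be the union of these nets. The bounds on $|\mathcal N|$ and on the number of products follow from Lemma 3.4.

Next, we join the subspaces $E_\alpha$ into a bundle. Let $O$ be the open set of those $t\in(-1,1)^k$ whose carrier meets $G$. For $t\in O$, put
$$
\Pi(t)=\frac{\sum_{\alpha\in G}\theta_\alpha(t)P_\alpha}{\sum_{\alpha\in G}\theta_\alpha(t)}.
$$
If $\alpha\in G$ is in the carrier of $t$, then $\|\Pi(t)-P_\alpha\|\le\delta$. So the spectrum of $\Pi(t)$ lies in $[0,\delta]\cup[1-\delta,1]$. The spectral projection $P(t)$ for the second interval depends continuously on $t$, and

$$
\|P(t)-P_\alpha\|\le2\delta<1. \tag{3.8}
$$

In particular, $P(t)$ has rank $\dim V$. Thus
$$
E=\{(t,x):t\in O,\ x\in P(t)X,\ \|x\|<1\}
$$
is an open subset of a vector bundle, and is a manifold of dimension $k+\dim V$. All its vectors $x$ lie in the finite-dimensional space $\sum_{\alpha\in G}E_\alpha$.

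Now let $\varphi$ be as in the theorem, and put $s_1=1-\epsilon/2$. Define $\Phi:[0,s_1]\times E\to\mathbb R^k\times V$ by
$$
\Phi(s,t,x)=\Big(t-s\varphi(x),\ P_VL(t)x-b(t)-\frac\epsilon4w(t)\Big).
$$
Suppose that $t\in O$, $x\in P(t)X\cap B$, $t=s\varphi(x)$, and (3.6) holds. By (3.8) and Lemma 3.4(ii), $\|(I-P_V)L(t)x\|\le2h+2\delta R$. Hence, by (3.3),

$$
\|x-sT(x)\|=\|L(t)x-b(t)\|\le\frac\epsilon4+2h+2\delta R<\frac\epsilon2. \tag{3.9}
$$

We claim that the zero set of $\Phi$ is compact. Any sequence of zeros has a subsequence $(s_n,t_n,x_n)$ converging to some $(s,t,x)$ with $x\in B$. The limit satisfies (3.6) and $t=s\varphi(x)\in(-1,1)^k$.

For large $n$, the carrier of $t_n$ contains that of $t$ and meets $G$. By Lemma 3.4(iv), every vertex in the carrier of $t$ is marked or lies in $G$. By Lemma 3.5, they cannot all be marked, so $t\in O$. Continuity of $P(\cdot)$ gives $x\in P(t)X$, and (3.9) gives $\|x\|<s_1+\epsilon/2=1$. This proves the claim.

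For $s=0$, a zero has $t=0$, and then $x=0$ because $P(0)=P_V$ and $w(0)=0$. For $t$ near $0$, the map $P_VL(t):P(t)X\to V$ is an isomorphism depending continuously on $t$. So $\Phi(0,\cdot)$ is a local homeomorphism at $(0,0)$. By Lemma 2.6, $\Phi(s_1,\cdot)$ has a zero $(t,x)$. From (3.9) and $\|T(x)\|\le1$, we obtain $\|x-T(x)\|\le\epsilon$.

It remains to locate $x$. Every vertex in the carrier of $t$ is marked or lies in $G$. By (3.8) and Lemma 3.5, the carrier contains an uncrowded vertex $\alpha\in G$. Let $\Sigma$ be a $k$-simplex containing $t$. By (3.6) and (3.8),
$$
J_\alpha P_\alpha x=b(t)+\frac\epsilon4w(t)+r,\qquad\|r\|\le h+2\delta R.
$$
Applying $J_\alpha^+$ shows that $P_\alpha x-J_\alpha^+r\in Z_{\alpha,\Sigma}$. Therefore,
$$
d_{Z_{\alpha,\Sigma}}(x)\le2\delta+\frac{3\delta R}\eta\le\frac\epsilon2.
$$
The projection of $x$ onto $Z_{\alpha,\Sigma}$ lies in $B$, so $d_{\mathcal N}(x)\le\epsilon$. □

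**Remark 3.6.** The number of elementary operations in the construction, and the orders of the matrices involved, are bounded by a fixed polynomial in $n_0$ and $R/\epsilon$, times a constant depending on $k$. The bundle and the degree are used only in the proof and need not be computed.

## 4. Computation of LP Approximate Solutions and a Criterion for Well-Posedness of (VQVI)

**Theorem 4.1.** *Let Assumption 1 hold, and let $0<\epsilon\le1$. There is a deterministic method that returns a point of $\Omega(\epsilon)$ after*

$$
O\big(\epsilon^{-60(l+m)-84}\big) \tag{4.1}
$$

*oracle calls. The implied constant depends only on $l,m,\Lambda$, and not on $X$. The number of elementary operations and the orders of the matrices are bounded by a fixed power of (4.1). The point is selected from a finite set whose construction does not involve $\gamma_1,\dots,\gamma_l$ or $g$.*

*Proof.* The map $T$ in (2.4) sends $B$ into $B$. It has the form (3.1) with the $k=l+m+1$ affine maps
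$$
x,\qquad A_ix+a_i,\qquad\frac{4\Lambda}\tau\big((Q_j+D_j)x+q_j\big).
$$
Their coefficients are $1$, $-\lambda_i(x)$, and $-\tau\nu_j(x)/(4\Lambda)$, each divided by $\max\{1,\|x-H(x)\|\}$. These coefficients are continuous and lie in $[-1,1]$.

Apply Theorem 3.1 with $R=O(1/\tau)$ and accuracy $\epsilon_0=\tau^3/C_0^2$, so that $R/\epsilon_0=O(\epsilon^{-4})$. Some $z\in\mathcal N$ lies within $\epsilon_0$ of a point $x\in B$ with $\|x-T(x)\|\le\epsilon_0$. By (2.5),
$$
\|z-T(z)\|\le(2+\operatorname{Lip}(T))\epsilon_0\le\tau^2/C_0.
$$
Evaluate $T$ on $\mathcal N$, at one oracle call per point, and return a point with the smallest residual. It belongs to $\Omega(\epsilon)$ by Lemma 2.4. The number of calls is $O(\epsilon^{-4(15k+6)})$, which is (4.1). The remaining work is bounded by Remark 3.6. □

In particular, approximating solution sequences always exist under Assumption 1. This allows us to remove the hypothesis on $\bar X$ from [10, Theorem 3.7] for the present class. Let $\mu$ denote the Kuratowski measure of noncompactness.

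**Theorem 4.2.** *Let Assumption 1 hold. Then (VQVI) is generalized type I LP well posed if and only if*

$$
\lim_{\epsilon\to0}\mu(\Omega(\epsilon))=0. \tag{4.2}
$$

*In this case, $\bar X$ is nonempty and compact, and the outputs $x_\epsilon$ of the method satisfy $d_{\bar X}(x_\epsilon)\to0$ as $\epsilon\to0$.*

*Proof.* Suppose that (4.2) holds, and let $x_n\in\Omega(\epsilon_n)$ with $\epsilon_n\to0$. The sets $\Omega(\epsilon)$ are nested, so $\{x_n\}$ is relatively compact. Pass to a subsequence converging to $\bar x$. By continuity, $\bar x\in S(\bar x)$ and $g(\bar x)\in K$.

Let $y\in S(\bar x)$, and let $y_0$ be given by Assumption 1(ii) at $\bar x$. For $0<s\le1$, the point $y_s=(1-s)y+sy_0$ belongs to $S(x_n)$ for all large $n$. Hence $\max_i\langle F_i(x_n),y_s-x_n\rangle\ge-\epsilon_n$. Letting $n\to\infty$ and then $s\to0$ shows that $\bar x\in\bar X$. Such sequences $\{x_n\}$ exist by Theorem 4.1. Thus $\bar X\ne\emptyset$, and (VQVI) is well posed.

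Conversely, well-posedness implies that $\bar X$ is compact and that $\sup_{x\in\Omega(\epsilon)}d_{\bar X}(x)\to0$. This gives (4.2) and the last assertion. □

**Remark 4.3.** Affine criteria cannot be replaced by arbitrary Lipschitz ones. If $\dim X=\infty$, there is a Lipschitz map $T_0:B\to B$ with $\inf_B\|x-T_0(x)\|>0$ [9]. Take $m=1$, $l=0$, $g=0$, and $F=I-T_0$. Testing (2.2) with $y=T_0(x)$ shows that $\Omega(\epsilon)=\emptyset$ for small $\epsilon$.

## 5. Lower Bounds

We use the following result of Hirsch, Papadimitriou, and Vavasis [8]. For each $d\ge3$, there are constants $\Lambda_d$ and $c_d>0$ with this property. A deterministic algorithm that finds, by function evaluations, a point with $\|x-\psi(x)\|\le\epsilon$ for every $\Lambda_d$-Lipschitz self-map $\psi$ of $[0,1]^d$ needs at least $c_d\epsilon^{-(d-2)}$ evaluations in the worst case, for small $\epsilon$. By a bi-Lipschitz change of variables, the same holds on any $d$-dimensional convex body, with other constants.

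**Theorem 5.1.** *Let $l+m\ge6$. There are $\Lambda$ and $c>0$, depending on $l$ and $m$, such that the following holds for small $\epsilon$. Every deterministic method that finds a point of $\Omega(\epsilon)$ for all problems satisfying Assumption 1 needs at least $c\,\epsilon^{-(l+m-5)/3}$ oracle calls in the worst case.*

*Proof.* Since $\max\{l-2,(m-3)/2\}\ge(l+m-5)/3$, it suffices to prove the exponent $l-2$ for $l\ge3$ and the exponent $(m-3)/2$ for $m\ge4$. In both constructions below, an oracle call requires at most one evaluation of $\psi$.

For $l\ge3$, let $X=\mathbb R^l$, $r=1/(2\sqrt l)$, and $Q=[-r,r]^l$. Let $\psi:Q\to Q$ be Lipschitz. Take $F_i\equiv(1,\dots,1)$ for all $i$, $g=0$, and
$$
c_j(x,y)=\psi_j(P_Qx)-y_j.
$$
Assumption 1 holds for a suitable $\Lambda$, with Slater point $(2r,\dots,2r)$. Let $x\in\Omega(\epsilon)$. Then $x\ge\psi(P_Qx)$ coordinatewise, and the test point $y=\psi(P_Qx)$ gives $\sum_j(x_j-\psi_j(P_Qx))\le\epsilon$. Hence $\|P_Qx-\psi(P_Qx)\|\le\epsilon$, and the first bound follows.

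For $m\ge4$, we use Uzawa's construction [19]. Let $X=\mathbb R^m$ with standard basis $e_1,\dots,e_m$, and take $c_j\equiv-1$ and $F_i(x)=x-e_i/2$. For a Lipschitz map $\psi:\Delta\to\Delta$, put
$$
p=P_\Delta(2x),\qquad\xi=\frac{\langle p,\psi(p)\rangle}{\|p\|^2},\qquad g(x)=\psi(p)-\xi p.
$$
Then $0\le\xi\le\sqrt m$, $\langle p,g(x)\rangle=0$, and $\|g(x)\|\le1$ in the Euclidean norm.

If $F_\lambda(x)\neq0$, the test point $y=\lambda/2-F_\lambda(x)/(2\|F_\lambda(x)\|)$ gives $f_\lambda(x)\ge\|F_\lambda(x)\|/2$. This inequality is trivial if $F_\lambda(x)=0$. Therefore,
$$
\langle\lambda,g(x)\rangle=\langle\lambda-p,g(x)\rangle\le\|\lambda-2x\|\le4f_\lambda(x),
$$
and Assumption 1 holds for a suitable $\Lambda$.

Let $x\in\Omega(\epsilon)$. Then $g_i(x)\le\epsilon$ for all $i$, so $p_ig_i(x)\ge-\epsilon$. Also, $g_i(x)\ge-\xi p_i$. Thus $g_i(x)^2\le\xi\epsilon$ whenever $g_i(x)<0$, and $\|g(x)\|=O(\sqrt\epsilon)$. Since $\sum_ig_i(x)=1-\xi$, we get $\|\psi(p)-p\|=O(\sqrt\epsilon)$. As $\dim\Delta=m-1$, the second bound follows. □

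The last theorem shows that the adjoints in Lemma 3.2 are essential. Separations between iterations with and without adjoints are known for linear systems [20]. We combine a potential-theoretic estimate of the kind described in [21] with Nemirovsky's adversary argument [22].

**Theorem 5.2.** *Let $X=\ell_2$, $m=1$, $l=0$, $g=0$, and $F(x)=Ax+a$ with $\|A\|,\|a\|\le1$. There is $c'>0$ such that the following holds for small $\epsilon$. Every deterministic method that accesses $A$ only through products $v\mapsto Av$ needs at least $\exp(c'/\sqrt\epsilon)$ products, in the worst case, to find a point of $\Omega(\epsilon)$. This remains true on the subclass of generalized type I LP well-posed problems with a unique solution.*

*Proof.* Let $d=9\sqrt\epsilon\le1/2$, and let
$$
\Gamma=\{z\in\mathbb C:|\operatorname{Re}z|\le1/2,\ |\operatorname{Im}z|=d\}.
$$
For the complement of $\Gamma$ in the Riemann sphere, let $\omega$ be the harmonic measure at $0$, and let $\mathcal G$ be the Green function with pole at infinity.

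Comparison with the Green function of one segment shows that $\mathcal G\le C_1$ on the unit disk, with $C_1$ independent of $d$. On the rectangle between the two segments, the maximum principle gives
$$
\mathcal G(z)\le\sqrt2\,C_1\,\frac{\cosh(\pi\operatorname{Re}z/(4d))\,\cos(\pi\operatorname{Im}z/(4d))}{\cosh(\pi/(8d))}.
$$
So $\mathcal G(0)\le3C_1\exp(-\pi/(8d))$.

Let $q$ be a polynomial of degree at most $n$ with $q(0)=1$. The function $\log|q|-n\mathcal G$ is subharmonic off $\Gamma$ and bounded above. Hence $0\le n\mathcal G(0)+\int\log|q|\,d\omega$. By Jensen's inequality,

$$
\|q\|_{L^2(\omega)}\ge1/3\qquad\text{if }n\le1/\mathcal G(0). \tag{5.1}
$$

Let $X'$ be the closure in $L^2(\omega)$ of the polynomials with real coefficients, regarded as a real Hilbert space. It is infinite dimensional, because $\omega$ has no atoms. On $X'$, let $A$ be multiplication by $z$, and let $a$ be the constant $-d/4$. Then $\|A\|\le1$, and $\|(A+s)x\|\ge d\|x\|$ for every real $s$.

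The gap function on the unit ball is $f(x)=\|F(x)\|+\langle F(x),x\rangle$. With $s=\|F(x)\|\le2$, we have $\|F(x)+sx\|^2\le2sf(x)$ and $\|F(x)+sx\|\ge d\|x\|-d/4$. It follows that

$$
f(x)\ge\frac{d^2}{64}>\epsilon\quad\text{if }\|x\|\ge\tfrac12,\qquad f(x)\ge\frac{\|F(x)\|}2\quad\text{if }\|x\|\le\tfrac12. \tag{5.2}
$$

Suppose that $x\in B$ is a polynomial of degree less than $n$, where $n\le1/\mathcal G(0)$. Then $F(x)=-(d/4)q$ with $q$ as in (5.1). By (5.2), $f(x)\ge\min\{d^2/64,d/24\}>\epsilon$, so $x\notin\Omega(\epsilon)$.

Also by (5.2), $F(x_n)\to0$ along every approximating solution sequence. Since $A$ is bounded below, all these sequences converge to the same point. They exist by Theorem 4.1, so the problem is well posed and has a unique solution.

Finally, let $p_0=1,p_1,\dots$ be the orthonormal polynomials of $X'$, so that $Ap_j\in\operatorname{span}\{p_0,\dots,p_{j+1}\}$. Given a deterministic method, we choose orthonormal vectors $v_0,v_1,\dots$ in $\ell_2$ as it runs, starting with $a=-(d/4)v_0$.

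At the $i$th query, choose $v_{2i-1}$ so that the query lies in $\operatorname{span}\{v_0,\dots,v_{2i-1}\}$. Then choose $v_{2i}$, and answer according to the matrix of $A$ under the identification $v_j\leftrightarrow p_j$. If the method stops after $N$ queries, choose $v_{2N+1}$ so that the output lies in $\operatorname{span}\{v_0,\dots,v_{2N+1}\}$, and complete these vectors to an orthonormal basis.

All answers agree with an isometric copy of the problem above, in which the output is a polynomial of degree at most $2N+1$. If the output belongs to $\Omega(\epsilon)$, then $2N+2>1/\mathcal G(0)$. This proves the theorem. □

**Remark 5.3.** We have not optimized the exponent in (4.1), and the implied constant grows rapidly with $l+m$. Theorem 5.1 relies on the freedom to choose arbitrary Lipschitz functions $\gamma_j$ and $g$. We do not know whether the exponent must grow with $l+m$ when these functions are also quadratic.
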